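\documentclass[11pt]{amsart}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,tabularx,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bp}{\mathbf p}

\begin{document}

\title[A short proof of local rapid stabilization for the KS equation]
{A short proof of local rapid stabilization for the two-input Kuramoto--Sivashinsky equation with Lipschitz anti-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhan, Krstic and Shi proved that two explicit boundary feedbacks stabilize the hinged Kuramoto--Sivashinsky equation, locally in $L^2$ and at any prescribed rate, for every Lipschitz anti-diffusion coefficient. The first feedback has a generic exponential profile and a small nonzero amplitude. The second is a Fredholm backstepping law with a large nonresonant shift. We give a short proof of their full theorem, for the same feedbacks and including the tolerance to small gain errors. The proof needs no backstepping transformation, no Riesz basis of eigenfunctions, and no completeness theorem. One estimate in the sine basis locates the high modes. Liouville's theorem then solves the infinite system that defines the gain and identifies the closed-loop spectrum. One contraction argument gives global existence and decay for small data. The same estimates recover their neural-operator theorem on bounded design classes with uniform spectral margins.
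\end{abstract}
\maketitle

\section{Introduction}

\subsection{Summary of results}

The plant is the Kuramoto--Sivashinsky (KS) equation on $(0,1)$, actuated through the displacement and the curvature at the left end:
\begin{equation}\label{eq:plant}
\begin{gathered}
u_t+u_{xxxx}+(\lambda(x)u_x)_x+uu_x=0,\qquad u(\cdot,0)=u_0,\\
u(0,t)=U_1(t),\qquad u_{xx}(0,t)=U_2(t),\qquad u(1,t)=u_{xx}(1,t)=0.
\end{gathered}
\end{equation}
Bhan, Krstic and Shi \cite{BKS} close the loop with
\begin{equation}\label{eq:laws}
U_1(t)=\varepsilon\int_0^1e^{-\theta y}u(y,t)\dd y,\qquad
U_2(t)=\int_0^1k(y)u(y,t)\dd y,
\end{equation}
where $k$ equals or approximates a gain $h$ built as follows. Let $(\mu_n,\chi_n)$, $n\ge1$, be the eigenpairs of
\begin{equation}\label{eq:eig}
-\chi''''-(\lambda\chi')'-\varepsilon\big(\chi'''(0)+\lambda(0)\chi'(0)\big)e^{-\theta x}=\mu\chi,
\qquad \chi=\chi''=0\ \text{ at }x=0,1.
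\end{equation}
Choose a shift $a$ with
\begin{equation}\label{eq:shift}
a>0,\qquad \nu:=a-\max_n\re\mu_n>0,\qquad a\notin\{\mu_i-\mu_j:i,j\ge1\},
\end{equation}
take a bounded solution of
\begin{equation}\label{eq:kappa}
\kappa_m=-a\sum_{n\ne m}\frac{a+\kappa_n}{\mu_n-\mu_m+a},\qquad m\ge1,
\end{equation}
and set
\begin{equation}\label{eq:gain}
h=\sum_{n\ge1}\frac{a+\kappa_n}{\chi_n'(0)}\,\chi_n .
\end{equation}
(In \cite{BKS}, the symbols $\mu_n,\chi_n,\kappa_n$ carry tildes.) Our purpose is to give a short proof of their main result.

\begin{theorem}[Local rapid stabilization for every Lipschitz coefficient; {\cite[Thm.~1.1]{BKS}}]\label{thm:main}
Let $\lambda\in W^{1,\infty}(0,1)$. There are a discrete set $\mathscr T_\lambda\subset(0,\infty)$ and numbers $\varepsilon_1(\theta)>0$ such that the following statements hold whenever $\theta\in(0,\infty)\setminus\mathscr T_\lambda$, $0<|\varepsilon|<\varepsilon_1(\theta)$, and $a$ satisfies \eqref{eq:shift}.
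\begin{enumerate}[label=(\roman*)]
\item Each $\mu_n$ is algebraically simple, and $\chi_n'(0)\ne0$.
\item System \eqref{eq:kappa} has exactly one bounded solution, and \eqref{eq:gain} converges in $L^2(0,1)$ to a real function.
\item For each $\omega\in(0,\nu)$ there are $\rho_0,C,\epsilon^*>0$ with the following property. If $k,u_0\in L^2(0,1)$ satisfy $\|k-h\|\le\epsilon^*$ and $\|u_0\|\le\rho_0$, then \eqref{eq:plant}--\eqref{eq:laws} has a unique mild solution $u\in C([0,\infty);L^2(0,1))\cap L^2_{\rm loc}([0,\infty);H^2(0,1))$, and
\begin{equation}\label{eq:decay}
\|u(t)\|\le Ce^{-\omega t}\|u_0\|,\qquad t\ge0.
\end{equation}
\end{enumerate}
\end{theorem}

Condition \eqref{eq:shift} excludes only countably many large shifts, so every rate $\omega$ can be reached. The proof also gives the solution of \eqref{eq:kappa} in closed form:
\begin{equation}\label{eq:cn}
a+\kappa_n=c_n:=a\prod_{m\ne n}\Big(1+\frac{a}{\mu_n-\mu_m}\Big).
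\end{equation}

Our estimates are locally uniform in the data, so the second main result of \cite{BKS} takes little additional work. For $B>0$ and $d\in(0,1]$, let $\mathscr U_{B,d}$ consist of the quadruples $\bp=(\lambda,a,\varepsilon,\theta)$ with $a,\theta>0$ and
\begin{equation}\label{eq:class}
\begin{gathered}
\|\lambda\|_{W^{2,\infty}}\le B,\qquad a+|\varepsilon|+\theta+\theta^{-1}\le B,\qquad
|\mu_i-\mu_j|\ge d\max(i,j)^3\quad(i\ne j),\\
|\chi_n'(0)|\ge dn\|\chi_n\|,\qquad |a-\mu_i+\mu_j|\ge d,\qquad a-\re\mu_n\ge d\qquad(i,j,n\ge1).
\end{gathered}
\end{equation}
In \eqref{eq:class} the eigenvalues are listed with algebraic multiplicity, in order of decreasing real part. Write $\mathcal G(\bp)$ for the gain \eqref{eq:gain}.

\begin{theorem}[Uniform local stabilization by one neural operator; {\cite[Thm.~1.2]{BKS}}]\label{thm:NO}
Let $B>0$ and $d\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
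\item For each $\epsilon>0$, some neural operator $\hat{\mathcal G}$ satisfies $\sup_{\bp\in\mathscr U_{B,d}}\|\hat{\mathcal G}(\bp)-\mathcal G(\bp)\|\le\epsilon$.
\item The conclusion of Theorem~\ref{thm:main}(iii) holds for all $\bp\in\mathscr U_{B,d}$, with $\omega=d/4$ and with $\rho_0,C,\epsilon^*$ depending only on $B$ and $d$. In particular, it holds for $k=\hat{\mathcal G}(\bp)$ whenever the map $\hat{\mathcal G}$ is uniformly within $\epsilon^*$ of $\mathcal G$.
\end{enumerate}
\end{theorem}

\subsection{Related work}

\subsubsection*{A. The original proof}
Coron and L\"u \cite{CL} stabilized the KS equation through one input by a Fredholm transformation, for constant $\lambda$ outside a critical set. The controller of \cite{BKS} removes this restriction with a pre-feedback modeled on Heymann's lemma \cite{Heymann}. The proof in \cite{BKS} is the only proof of Theorem~\ref{thm:main} known to us. It obtains a Riesz basis of eigenfunctions from the theorems of Keldysh and Bari, applies the $F$-equivalence theorem of Hayat and Loko \cite{HL} to get an invertible transformation, and carries a Lyapunov estimate through that transformation.

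We keep four ideas from \cite{BKS}: two boundary traces determine a plant eigenfunction; $\theta$ can be chosen by analyticity; the pre-feedback leaves one copy of a double eigenvalue in place; and Riesz projections give continuity of the gain. What we need of these ideas is proved below. No result of \cite{BKS} or \cite{HL} is assumed.

\subsubsection*{B. Pole placement and product formulas}
Formulas like \eqref{eq:cn} are classical in single-input pole placement. See \cite{MX} for matrices and \cite{Sun,Ho,XS} for systems with a Riesz basis of eigenvectors. Gagnon, Hayat, Marx, Xiang and Zhang \cite{GHMXZ} recognized the backstepping coefficient system as an infinite Cauchy system and inverted it by products, for self-adjoint and skew-adjoint generators. Munteanu and Krstic \cite{MK} use a product formula and an entire-function argument for the linearized KS equation with one input and a constant noncritical coefficient. These two papers are the closest to our Section~\ref{sec:gain}. Both construct a transformation and prove it invertible, and their hypotheses do not cover the non-self-adjoint problem \eqref{eq:eig}.

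\subsubsection*{C. Semigroup methods for boundary feedback}
The study of parabolic boundary feedback through analytic semigroups and their spectra goes back to Triggiani and Lasiecka \cite{Tri,LT}. Badra and Takahashi \cite{BT} treat nonlinear systems in this framework. Our last step is the usual quadratic fixed point, in the tradition of Fujita and Kato \cite{FK}.

\subsection{Contributions}
The two theorems are due to \cite{BKS}, and the contribution here is the proof. It rests on three simplifications.
\begin{enumerate}
\item \emph{One estimate treats all high modes.} We compare \eqref{eq:eig} directly with the sine basis. The weight $m/(m+n)$ on the $m$th coefficient makes both the anti-diffusion and the pre-feedback small near the $n$th eigenvalue. The low modes then need no perturbation expansions.
\item \emph{The spectrum replaces the transformation.} System \eqref{eq:kappa} says that the closed-loop characteristic function vanishes at each $\mu_m-a$. This determines the function, and hence both the gain and the spectrum.
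\item \emph{The nonlinear problem is solved in the original variable.} One linear estimate in ordinary Sobolev spaces yields existence, uniqueness, decay, and robustness.
\end{enumerate}
We do not reprove the invertibility of the Fredholm transformation \cite[Thm.~5.1]{BKS}, or the formulas given there for $\rho_0$ and $\epsilon^*$. Neither is part of Theorem~\ref{thm:main} or Theorem~\ref{thm:NO}.

\subsection{Organization of the paper}
Section~\ref{sec:operators} introduces the operators. Sections~\ref{sec:pre}, \ref{sec:gain} and~\ref{sec:stability} prove parts (i), (ii) and (iii) of Theorem~\ref{thm:main}. Section~\ref{sec:continuity} is needed only for Theorem~\ref{thm:NO}. The appendix contains an integration by parts. Table~\ref{tab} compares the steps with those of \cite{BKS}.

\begin{table}[htbp]
\caption{Steps of the proof and the arguments they replace.}\label{tab}
\small
\renewcommand{\arraystretch}{1.2}
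\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Result & Argument here & Argument in \cite{BKS}\\
\midrule
Lemma~\ref{lem:high} & One estimate of sine coefficients & Plant asymptotics, then a secular equation for moved and retained modes\\
Theorem~\ref{thm:pre} & Orthogonality and isolated zeros & Expansions in $\varepsilon$, in three cases\\
Theorem~\ref{thm:gain} & Liouville's theorem & Theorems of Keldysh, Bari, and Hayat--Loko\\
Theorem~\ref{thm:stable} & Analytic semigroup and one contraction & Bounds for the transformation on modal spaces, local existence, Lyapunov estimate, continuation\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Notation}
Function spaces are taken over $(0,1)$, and $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2$. The data $\lambda,\varepsilon,k,u_0$ and the state are real. Spaces are complexified in spectral arguments, and eigenvalues are counted with algebraic multiplicity. We write $\mathcal L(X,Y)$ for the bounded operators from $X$ to $Y$, and
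\[
g(x)=e^{-\theta x},\qquad s_m(x)=\sqrt2\sin m\pi x,\qquad f[m]=\ip{f}{s_m}.
\]
The letters $c,C$ denote positive constants that may change from line to line.

\section{Both feedbacks are lower-order terms in the adjoint}\label{sec:operators}

\subsection{Plant, pre-compensated, and closed-loop operators}
Let
\[
D=\{\phi\in H^4:\phi=\phi''=0\text{ at }x=0,1\},\qquad A_0\phi=-\phi'''',\qquad \|\phi\|_D=\|A_0\phi\|.
\]
The operator $A_0$ is self-adjoint on $D$, with $A_0s_m=-\pi^4m^4s_m$. The norm of $D$ is equivalent to the $H^4$ norm, and the sine series of $\phi\in D$ converges in $D$. With the traces
\[
\alpha(\phi)=\phi'''(0)+\lambda(0)\phi'(0),\qquad \beta(\phi)=\phi'(0),
\]
define three operators on the same domain $D$:
\begin{equation}\label{eq:ops}
A\phi=A_0\phi-(\lambda\phi')',\qquad
L\phi=A\phi-\varepsilon\alpha(\phi)g,\qquad
M\phi=L\phi-\beta(\phi)k .
\end{equation}
Problem \eqref{eq:eig} reads $L\chi=\mu\chi$. As elements of $\mathcal L(D,L^2)$, these operators depend continuously on the data
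\[
q=(\lambda,\varepsilon,\theta,k)\in W^{1,\infty}\times\R\times(0,\infty)\times L^2 .
\]
Since $A$ and $L$ are special cases of $M$, the next lemma applies to them too.

\begin{lemma}[Resolvent and adjoint]\label{lem:basic}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For $\phi\in D$, $\|(M-A_0)\phi\|\le C\|\phi\|^{1/8}\|\phi\|_D^{7/8}$, where $C$ depends only on a bound for $\|\lambda\|_{W^{1,\infty}}+|\varepsilon|+\|k\|$.
\item $M$ is closed and has compact resolvent. Given $\gamma>0$, all $z$ of sufficiently large modulus with $\re z\ge-\gamma$ lie in the resolvent set, and for these $z$
\begin{equation}\label{eq:resolvent}
(1+|z|)\,\|(z-M)^{-1}f\|+\|(z-M)^{-1}f\|_D\le C\|f\|.
\end{equation}
\item $M^*$ is the linearized closed-loop operator: $M^*v=-v''''-(\lambda v')'$ on
\[
\{v\in H^4:\ v(0)=\varepsilon\ip vg,\ v''(0)=\ip vk,\ v(1)=v''(1)=0\}.
\]
In particular, $A$ is self-adjoint.
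\end{enumerate}
\end{lemma}

\begin{proof}
Parseval's identity and H\"older's inequality give $\|\phi\|\le\|\phi\|_D$ and $\|\phi^{(j)}\|\le\|\phi\|^{1-j/4}\|\phi\|_D^{j/4}$ for $0\le j\le4$. Part (i) follows from these bounds and from $|v(0)|^2\le C\|v\|\|v\|_{H^1}$, applied to $v=\phi'$ and $v=\phi'''$.

For $z$ as in (ii) we have $|\arg z|\le2\pi/3$, so $|z+\pi^4m^4|\ge\frac12(|z|+\pi^4m^4)$. Hence \eqref{eq:resolvent} holds for $A_0$. By (i), $\|(M-A_0)(z-A_0)^{-1}\|\le C|z|^{-1/8}$, and a Neumann series gives \eqref{eq:resolvent} for $M$. The resolvent is compact because $D$ embeds compactly in $L^2$. Part (iii) is checked in Appendix~\ref{app}.
\end{proof}

\subsection{Two textbook facts}
We use the following standard results.
\begin{itemize}
\item[(P)] \emph{Riesz projections} \cite[Secs.~III.6 and IV.3]{Kato}. Let the circle $\Gamma$ avoid the spectrum of $L$. The projection $\frac1{2\pi i}\oint_\Gamma(z-L)^{-1}\dd z$ has rank equal to the number of enclosed eigenvalues. Under small changes of $L$ in $\mathcal L(D,L^2)$, the circle still avoids the spectrum, the projection varies continuously in $\mathcal L(L^2,D)$ by the Neumann series, and its rank does not change.
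\item[(S)] \emph{Analytic semigroups} \cite[Sec.~2.1]{Lunardi}. Let $G$ be closed and densely defined, and let $\gamma\in\R$. If $\|(z-G)^{-1}\|\le K/(1+|z|)$ for $\re z\ge-\gamma$, then $G$ generates an analytic semigroup with $\|e^{tG}\|+t\|(G+\gamma)e^{tG}\|\le Ce^{-\gamma t}$ for $t>0$. Here $C$ depends only on $K$ and $\gamma$.
\end{itemize}

\section{Pre-feedback makes every mode simple and controllable}\label{sec:pre}

\subsection{Admissible designs}

\begin{definition}[Admissible design]
Following \cite{BKS}, we call $\bp=(\lambda,a,\varepsilon,\theta)$ \emph{admissible} if
\begin{enumerate}[label=(H\arabic*)]
\item all eigenvalues of $L$ are algebraically simple;
\item $\beta(\chi)\ne0$ for every eigenfunction $\chi$ of $L$;
\item $a$ satisfies \eqref{eq:shift}.
\end{enumerate}
\end{definition}

Part (i) of Theorem~\ref{thm:main} is the following statement.

\begin{theorem}[A small generic pre-feedback suffices]\label{thm:pre}
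For each $\lambda\in W^{1,\infty}$ there is a discrete set $\mathscr T_\lambda\subset(0,\infty)$ such that, for each $\theta\in(0,\infty)\setminus\mathscr T_\lambda$, conditions {\rm(H1)} and {\rm(H2)} hold for all sufficiently small $\varepsilon\ne0$.
\end{theorem}

\subsection{High modes}
The first step holds for every $\theta>0$ and does not require $\varepsilon$ to be small. Put $R_n=\pi^4(n-\frac12)^4$.

\begin{lemma}[High modes are close to sines]\label{lem:high}
Let $\|\lambda\|_{W^{1,\infty}}+|\varepsilon|\le B$ and $\theta>0$. There are $N$ and $C$, depending only on $B$, such that the following statements hold for $n\ge N$.
\begin{enumerate}[label=(\roman*)]
\item $L$ has no eigenvalue on $|z|=R_n$ and exactly $n-1$ eigenvalues in $|z|<R_n$. We label them so that $\mu_n$ is the one in $R_n<|z|<R_{n+1}$, with $\mu_1,\dots,\mu_{N-1}$ in any order.
\item $\mu_n$ has an eigenfunction $\psi_n$ with $\beta(\psi_n)=1$, and
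\begin{equation}\label{eq:asym}
|\mu_n+\pi^4n^4|\le Cn^{5/2},\qquad \Big\|\psi_n-\frac{\sin n\pi x}{n\pi}\Big\|\le Cn^{-3/2}.
\end{equation}
\item The eigenvalues satisfy
\begin{equation}\label{eq:sums}
\sum_{m\ne n}\frac1{|\mu_n-\mu_m|}+\max_{|z|=R_n}\sum_{m\ge1}\frac1{|z-\mu_m|}\le\frac C{n^2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R_n\le|z|<R_{n+1}$, and write $|z|=\pi^4y^4$ with $|y-n|\le\frac12$. If $m\ne n$ or $|z|=R_n$, then $|m-y|\ge\frac12$, and therefore
\begin{equation}\label{eq:gap}
|z+\pi^4m^4|\ge\pi^4|m^4-y^4|\ge c\,(1+|m-n|)(m+n)^3 .
\end{equation}
Suppose that $L\chi=z\chi$ with $\chi\ne0$. Set $r=\chi$ if $|z|=R_n$, and $r=\chi-\chi[n]s_n$ otherwise. We show that $r$ is small relative to $\chi$ in the norm
\[
E(\phi)=n^3\|\phi\|+n^2|\beta(\phi)|+n\|\phi''\|+|\alpha(\phi)| .
\]

The eigenvalue equation says that
\begin{equation}\label{eq:modal}
(z+\pi^4m^4)\,\chi[m]=f[m],\qquad f:=-(\lambda\chi')'-\varepsilon\alpha(\chi)g .
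\end{equation}
Put $w_m=\frac m{m+n}|f[m]|$. One integration by parts gives $|g[m]|\le2\sqrt2/(m\pi)\le1/m$ for every $\theta>0$. Since $\|(\lambda\chi')'\|\le C\|\chi''\|$ and $\sum_m(m+n)^{-2}\le1/n$, we obtain
\begin{equation}\label{eq:w}
\|w\|_{\ell^2}\le C\|\chi''\|+Bn^{-1/2}|\alpha(\chi)|\le Cn^{-1/2}E(\chi).
\end{equation}
By \eqref{eq:gap} and \eqref{eq:modal}, for every $m$,
\[
|r[m]|\le\frac{Cw_m}{m(m+n)^2(1+|m-n|)} .
\]
Because $m(1+|m-n|)\ge n$, it follows that
\[
(n^3+nm^2)\,|r[m]|\le Cw_m,\qquad (n^2m+m^3)\,|r[m]|\le\frac{Cw_m}{1+|m-n|}.
\]
The first bound controls $n^3\|r\|+n\|r''\|$ by Parseval's identity. The second controls $n^2|\beta(r)|+|\alpha(r)|$ by termwise differentiation and Cauchy--Schwarz. Thus
\begin{equation}\label{eq:key}
E(r)\le C\|w\|_{\ell^2}\le Cn^{-1/2}E(\chi).
\end{equation}
Choose $N$ so that the last factor $Cn^{-1/2}$ is at most $\frac12$ for $n\ge N$. Then $r\ne\chi$, which means that $|z|\ne R_n$ and $\chi[n]\ne0$.

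This argument applies to the data $(t\lambda,t\varepsilon,\theta)$ for all $t\in[0,1]$. By (P), $L$ has as many eigenvalues in $|z|<R_n$ as $A_0$ has. This proves (i).

For (ii), normalize $\chi=s_n+r$. Then $E(\chi)\le2E(s_n)\le Cn^3$, so $E(r)+\|w\|_{\ell^2}\le Cn^{5/2}$ by \eqref{eq:w} and \eqref{eq:key}. Hence
\[
|z+\pi^4n^4|=2w_n\le Cn^{5/2},\qquad \|r\|\le Cn^{-1/2},\qquad |\beta(\chi)-\sqrt2\,n\pi|\le Cn^{1/2}.
\]
After enlarging $N$, we may set $\psi_n=\chi/\beta(\chi)$, and \eqref{eq:asym} follows.

Finally, $|\mu_m+\pi^4m^4|\le Cm^{5/2}$ holds for all $m$ with a larger $C$, because $|\mu_m|<R_N$ for $m<N$. By \eqref{eq:gap}, each denominator in \eqref{eq:sums} is at least $c(m+n)^3-Cm^{5/2}$. This exceeds $\frac c2(m+n)^3$ for large $n$. Enlarging $N$ once more and summing over $m$ proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pre}: the low modes}
Let $|\varepsilon|\le1$, and take $N$ from Lemma~\ref{lem:high} with $B=\|\lambda\|_{W^{1,\infty}}+1$. By that lemma, it suffices to treat the $N$ eigenvalues of $L$ in $\Delta=\{|z|<R_{N+1}\}$.

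\emph{Choice of $\theta$.}
If $\phi\in D$ and $\alpha(\phi)=\beta(\phi)=0$, then all four Cauchy data of $\phi$ vanish at $x=0$. By uniqueness for linear ODEs with bounded coefficients,
\begin{equation}\label{eq:ucp}
(\alpha,\beta)\ \text{is injective on every eigenspace of }A.
\end{equation}
So these eigenspaces have dimension at most two, and in a two-dimensional one the kernel of $\alpha$ is a line. Choose real orthonormal eigenfunctions $\varphi_1,\dots,\varphi_N$ for the eigenvalues of $A$ in $\Delta$, with one of them on each such line. By Lemma~\ref{lem:high} with $\varepsilon=0$, we may assume that $\varphi_N$ belongs to a simple eigenvalue and that $\beta(\varphi_N)\ne0$.

Each function $\theta\mapsto\int_0^1e^{-\theta x}\varphi_j\dd x$ is entire. It is not identically zero, since $\varphi_j$ is not orthogonal to all polynomials. The positive zeros of these $N$ functions form a discrete set $\mathscr T_\lambda$. Fix $\theta\notin\mathscr T_\lambda$, so that
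\begin{equation}\label{eq:generic}
\ip g{\varphi_j}\ne0,\qquad 1\le j\le N.
\end{equation}

\emph{Choice of $\varepsilon$.}
The meromorphic function $b(z)=\beta\big((z-A)^{-1}g\big)$ is not identically zero, because one of its residues is $\ip g{\varphi_N}\beta(\varphi_N)$. We can therefore center disjoint closed disks in $\Delta$ at the distinct eigenvalues of $A$ in $\Delta$, so small that $b$ has no zero in the punctured disks. By (P), there is $\varepsilon_1\in(0,1]$ such that, for $|\varepsilon|<\varepsilon_1$, each disk contains as many eigenvalues of $L$ as of $A$. These account for all $N$ eigenvalues of $L$ in $\Delta$. Let $0<|\varepsilon|<\varepsilon_1$.

\emph{Verification of} (H1).
Only a disk centered at a double eigenvalue $\sigma$ of $A$ needs attention. Let $\varphi,\varphi^\circ$ be the chosen eigenfunctions, with $\alpha(\varphi^\circ)=0$. Then $L\varphi^\circ=\sigma\varphi^\circ$. Suppose that $(L-\sigma)\phi=t\varphi^\circ$ for some $\phi\in D$ and $t\in\C$, that is,
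\[
(A-\sigma)\phi=\varepsilon\alpha(\phi)g+t\varphi^\circ .
\]
The left side is orthogonal to $\varphi$ and $\varphi^\circ$. Pairing with $\varphi$ gives $\alpha(\phi)=0$ by \eqref{eq:generic}. Pairing with $\varphi^\circ$ then gives $t=0$. Hence $\phi\in\ker(A-\sigma)\cap\ker\alpha=\C\varphi^\circ$, and $\sigma$ is an algebraically simple eigenvalue of $L$. The total multiplicity in the disk is two, so the other eigenvalue is simple as well.

\emph{Verification of} (H2).
Let $L\chi=z\chi$ with $\chi\ne0$ and $z\in\Delta$, so that $(z-A)\chi=-\varepsilon\alpha(\chi)g$. If $\alpha(\chi)=0$, then $\chi$ is an eigenfunction of $A$, and $\beta(\chi)\ne0$ by \eqref{eq:ucp}. Otherwise $g$ is in the range of $z-A$, so by \eqref{eq:generic} the point $z$ is not the center of its disk. Then $\beta(\chi)=-\varepsilon\alpha(\chi)b(z)\ne0$. \qed

\section{The gain exists and shifts the whole spectrum}\label{sec:gain}

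For an admissible design, write $\psi_n=\chi_n/\chi_n'(0)$ for every $n$. The next theorem contains part (ii) of Theorem~\ref{thm:main}.

\begin{theorem}[The gain is a pole-placement gain]\label{thm:gain}
Let $\bp$ be admissible, and define $c_n$ by \eqref{eq:cn}.
\begin{enumerate}[label=(\roman*)]
\item The sequence $\kappa_n=c_n-a$ is the unique bounded solution of \eqref{eq:kappa}.
\item The series $h=\sum_nc_n\psi_n$ converges unconditionally in $L^2$, and $h$ is real. Moreover,
\begin{equation}\label{eq:tail}
\Big\|\sum_{n>l}c_n\psi_n\Big\|\le Cl^{-1/2},\qquad l\ge N,
\end{equation}
where $N$ and $C$ depend only on a bound for $\|\lambda\|_{W^{1,\infty}}+|\varepsilon|+a$.
\item For $k=h$, the spectrum of $M$ is $\{\mu_n-a:n\ge1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a bounded sequence $\xi$, consider
\[
F(z)=\prod_{n\ge1}\Big(1+\frac a{z-\mu_n}\Big),\qquad
\Phi_\xi(z)=1+\sum_{n\ge1}\frac{\xi_n}{z-\mu_n}.
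\]
Both functions are meromorphic on $\C$, by \eqref{eq:asym}. By (H1) and (H3), $F$ has simple zeros at the points $\mu_n-a$, simple poles at the points $\mu_n$, and no other zeros or poles. Its residue at $\mu_n$ is $c_n$, so $c_n\ne0$. From \eqref{eq:sums} and the inequality $|\prod(1+x_m)-1|\le\exp(\sum|x_m|)-1$, we get $|c_n-a|\le Cn^{-2}$ for $n\ge N$, and
\begin{equation}\label{eq:circles}
\max_{|z|=R_n}\big(|F(z)-1|+|\Phi_\xi(z)-1|\big)\longrightarrow0\qquad(n\to\infty).
\end{equation}

To prove (i), put $\xi_n=a+\kappa_n$. The $m$th equation in \eqref{eq:kappa} then says exactly that $\Phi_\xi(\mu_m-a)=0$. For $\xi=(c_n)$, the difference $F-\Phi_\xi$ is entire. It vanishes by \eqref{eq:circles} and the maximum principle, so
\begin{equation}\label{eq:F}
F(z)=1+\sum_{n\ge1}\frac{c_n}{z-\mu_n},
\end{equation}
and $\kappa_n=c_n-a$ solves \eqref{eq:kappa}. Conversely, for any bounded solution, $\Phi_\xi/F$ is entire. By \eqref{eq:circles}, the maximum principle, and Liouville's theorem, it equals $1$. Comparing residues gives $\xi_n=c_n$.

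For (ii), use \eqref{eq:asym} to split $\sum c_n\psi_n$ into an orthogonal series with terms of norm $O(n^{-1})$ and a series with terms of norm $O(n^{-3/2})$. This gives unconditional convergence and \eqref{eq:tail}. Since $L$ commutes with complex conjugation, conjugation permutes the triples $(\mu_n,\psi_n,c_n)$. Hence $h$ is real.

For (iii), let $z$ be outside the spectrum of $L$. The functional $\beta\circ(z-L)^{-1}$ is bounded on $L^2$. Applying it term by term to $h$ and using \eqref{eq:F}, we find
\begin{equation}\label{eq:char}
1+\beta\big((z-L)^{-1}h\big)=F(z).
\end{equation}
The spectrum of $M$ consists of eigenvalues, so suppose now that $M\phi=z\phi$ with $\phi\ne0$ and $z\in\C$. This means
\[
(z-L)\phi=-\beta(\phi)h .
\]
By (H2), $\beta(\phi)\ne0$, and we normalize $\beta(\phi)=1$. If $z=\mu_n$, the Riesz projection of $L$ at the simple eigenvalue $\mu_n$ sends the left side to $0$ and the right side to $-c_n\psi_n\ne0$, which is impossible. Thus $\phi=-(z-L)^{-1}h$. Applying $\beta$ gives $F(z)=0$ by \eqref{eq:char}, so $z=\mu_n-a$ for some $n$. Conversely, if $F(z)=0$, then $\phi=-(z-L)^{-1}h$ satisfies $\beta(\phi)=1$ and $M\phi=z\phi$.
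\end{proof}

\section{Continuity and neural-operator approximation of the gain}\label{sec:continuity}

This section is not used for Theorem~\ref{thm:main}. Designs carry the topology of $W^{1,\infty}\times\R^3$.

\begin{proposition}[The gain is continuous on a compact admissible class]\label{prop:cont}
The closure $\mathscr K$ of $\mathscr U_{B,d}$ is compact and consists of admissible designs with $\nu\ge d$. The map $\mathcal G:\mathscr K\to L^2$ is continuous.
\end{proposition}

\begin{proof}
Compactness follows from the Arzel\`a--Ascoli theorem. Let $\bp_j\to\bp$ with $\bp_j\in\mathscr U_{B,d}$. By \eqref{eq:class}, the limit has $a\ge d$ and $\theta\ge1/B$. By (P), an eigenvalue of $L(\bp)$ of multiplicity $l$ is the limit of $l$ eigenvalues of $L(\bp_j)$. These are at least $d$ apart, so $l=1$. Let $\chi$ be the eigenfunction, and let $P_j$ be the corresponding Riesz projection of $L(\bp_j)$. For large $j$, $P_j\chi$ is an eigenfunction of $L(\bp_j)$, and $P_j\chi\to\chi$ in $D$. Hence $|\beta(\chi)|\ge d\|\chi\|$. The last two inequalities in \eqref{eq:class} also pass to the limit. So $\bp$ is admissible and $\nu\ge d$.

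Now let $\bp_j\to\bp$ in $\mathscr K$. Lemma~\ref{lem:high} holds with common constants. With a suitable labeling of the first $N-1$ eigenvalues, the same use of (P) gives $\mu_n(\bp_j)\to\mu_n(\bp)$ and $\psi_n(\bp_j)\to\psi_n(\bp)$ for each $n$. By \eqref{eq:asym}, the tails of the product \eqref{eq:cn} tend to $1$ uniformly in $j$, so $c_n(\bp_j)\to c_n(\bp)$. The uniform tail bound \eqref{eq:tail} now gives $\mathcal G(\bp_j)\to\mathcal G(\bp)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NO}(i)]
As in \cite{BKS}, we apply the universality theorem of Lanthaler, Li and Stuart \cite[Thm.~2.2]{LLS}. In the case needed here, it states that a continuous map $L^2((0,1);\R^4)\to L^2$ can be approximated by neural operators uniformly on any compact set that is bounded in $L^\infty$. Identify $\bp$ with the function $x\mapsto(\lambda(x),a,\varepsilon,\theta)$. This continuous injection maps the compact set $\mathscr K$ homeomorphically onto such a set. A continuous map from a closed subset of a metric space into a normed space extends continuously to the whole space \cite{Dug}. The universality theorem therefore applies to an extension of $\mathcal G$.
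\end{proof}

\section{Closed-loop stability follows from the spectrum}\label{sec:stability}

By Lemma~\ref{lem:basic}(ii), $M$ and $M^*$ satisfy the hypothesis of (S) on some right half-plane. Let $S(t)=e^{tM^*}$ be the semigroup of the linearized closed loop. It preserves real functions.

\begin{definition}[Mild solution]
A \emph{mild solution} of \eqref{eq:plant}--\eqref{eq:laws} is a function $u\in C([0,\infty);L^2)\cap L^2_{\rm loc}([0,\infty);H^2)$ such that
\begin{equation}\label{eq:mild}
u(t)=S(t)u_0-\int_0^tS(t-s)(uu_x)(s)\dd s,\qquad t\ge0.
\end{equation}
\end{definition}

In this class $uu_x\in L^1_{\rm loc}([0,\infty);L^2)$. By \cite{Ball}, \eqref{eq:mild} is therefore equivalent to $u(0)=u_0$ together with the weak form of the plant,
\[
\frac{\mathrm d}{\mathrm dt}\ip u\phi=\ip u{A\phi}-U_1\alpha(\phi)-U_2\beta(\phi)-\ip{uu_x}\phi
\qquad\text{for all real }\phi\in D,
\]
which is \cite[Eq.~(2.2)]{BKS}. Solutions in \cite{BKS} are defined through the transformed state. Undoing the transformation gives this weak form, so by uniqueness they are the solutions constructed below. We do not use this comparison.

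\subsection{The linear closed loop}
For $\omega>0$, let $X$ be the Banach space of real $u\in C([0,\infty);L^2)$ for which
\[
\|u\|_X=\sup_{t\ge0}e^{\omega t}\|u(t)\|+\Big(\int_0^\infty e^{2\omega t}\|u(t)\|_{H^2}^2\dd t\Big)^{1/2}<\infty .
\]

\begin{proposition}[Linear decay, uniformly for nearby data]\label{prop:linear}
Suppose that, for the data $q_0$, the spectrum of $M$ lies in $\{\re z\le-\nu\}$, and let $0<\omega<\nu$. There are an open neighborhood $\mathscr V$ of $q_0$ and a constant $K$ such that, for all data in $\mathscr V$ and all $u_0\in L^2$,
\begin{equation}\label{eq:linear}
\|S(\cdot)u_0\|_X\le K\|u_0\|.
\end{equation}
\end{proposition}

\begin{proof}
Fix $\gamma\in(\omega,\nu)$. At $q_0$, estimate \eqref{eq:resolvent} holds on the whole half-plane $\re z\ge-\gamma$. Indeed, Lemma~\ref{lem:basic} covers large $|z|$, and what remains is a compact subset of the resolvent set. If $M$ is changed by at most $1/(2C)$ in $\mathcal L(D,L^2)$, a Neumann series gives the same estimate with $2C$ in place of $C$. So it holds on a bounded neighborhood $\mathscr V$ of $q_0$. All constants below are uniform on $\mathscr V$.

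Every $v\in H^4$ satisfies
\begin{equation}\label{eq:interp}
\|v\|_{H^2}^2\le C\|v\|\|v\|_{H^4},\qquad \|v\|_{H^4}\le C\big(\|v''''+(\lambda v')'\|+\|v\|\big).
\end{equation}
The first bound is the interpolation inequality. The second follows from it and from $\|v\|_{H^4}\le C(\|v''''\|+\|v\|)$. Applying (S) to $M^*$ and using Lemma~\ref{lem:basic}(iii), we obtain
\begin{equation}\label{eq:smooth}
\|S(t)u_0\|\le Ce^{-\gamma t}\|u_0\|,\qquad \|S(t)u_0\|_{H^4}\le C(1+t^{-1})e^{-\gamma t}\|u_0\|.
\end{equation}

It only remains to bound $\int_0^1\|S(t)u_0\|_{H^2}^2\dd t$. We compare $S(t)$ with $e^{tA_0}$. For $\phi\in D$,
\[
e^{tM}\phi-e^{tA_0}\phi=\int_0^te^{(t-s)M}(M-A_0)e^{sA_0}\phi\dd s .
\]
Since $\|e^{sA_0}\phi\|_D\le s^{-1}\|\phi\|$, Lemma~\ref{lem:basic}(i) bounds the integrand by $Cs^{-7/8}\|\phi\|$. Taking adjoints gives $\|S(t)-e^{tA_0}\|\le Ct^{1/8}$. By \eqref{eq:interp} and \eqref{eq:smooth},
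\[
\|S(t)u_0-e^{tA_0}u_0\|_{H^2}^2\le Ct^{1/8}\,t^{-1}\|u_0\|^2,\qquad 0<t\le1,
\]
and the right side is integrable. Finally, $\int_0^\infty\|e^{tA_0}u_0\|_{H^2}^2\dd t\le C\|u_0\|^2$ by Parseval's identity.
\end{proof}

\subsection{The nonlinear closed loop}

\begin{theorem}[A stable spectrum gives robust local stability]\label{thm:stable}
Under the hypotheses of Proposition~\ref{prop:linear}, there is $\rho_0>0$ such that, for all data in $\mathscr V$ and all $\|u_0\|\le\rho_0$, the closed loop has a unique mild solution. It satisfies $\|u\|_X\le2K\|u_0\|$, and hence \eqref{eq:decay} with $C=2K$.
\end{theorem}

\begin{proof}
By \eqref{eq:linear} and Minkowski's integral inequality,
\begin{equation}\label{eq:duhamel}
\Big\|\int_0^tS(t-s)f(s)\dd s\Big\|_X\le K\int_0^\infty e^{\omega s}\|f(s)\|\dd s .
\end{equation}
Since $\|uv_x\|\le C\|u\|_{H^2}\|v\|_{H^2}$, the bilinear map $\mathcal B(u,v)(t)=\int_0^tS(t-s)(uv_x)(s)\dd s$ satisfies $\|\mathcal B(u,v)\|_X\le K_1\|u\|_X\|v\|_X$ with $K_1=CK$. Set $\rho_0=1/(8KK_1)$ and $R=2K\|u_0\|$, so that $K_1R\le\frac14$. The map
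\[
u\longmapsto S(\cdot)u_0-\mathcal B(u,u)
\]
sends the closed ball of radius $R$ in $X$ into itself, with Lipschitz constant at most $2K_1R\le\frac12$. Its fixed point is the required solution.

For uniqueness, let $u$ and $v$ be any two mild solutions that agree on $[0,t_0]$, with $t_0\ge0$. Let $I=(t_0,t_0+\tau)$. Applying \eqref{eq:duhamel} to $f=\mathbf 1_I\,\big((u-v)u_x+v(u-v)_x\big)$ gives, for $\tau\le1$,
\[
\|u-v\|_{L^2(I;H^2)}\le C\big(\|u\|_{L^2(I;H^2)}+\|v\|_{L^2(I;H^2)}\big)\|u-v\|_{L^2(I;H^2)} .
\]
The factor in parentheses tends to zero with $\tau$, so $u=v$ on $I$ for small $\tau$. By continuity, the two solutions agree for all time.
\end{proof}

\subsection{Proofs of the stabilization results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:pre} gives (i), so the design is admissible. Theorem~\ref{thm:gain} gives (ii), and it places the spectrum of $M$ in $\{\re z\le-\nu\}$ for $q_0=(\lambda,\varepsilon,\theta,h)$. Choose $\epsilon^*>0$ so that $(\lambda,\varepsilon,\theta,k)\in\mathscr V$ whenever $\|k-h\|\le\epsilon^*$. Theorem~\ref{thm:stable} then gives (iii).
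\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:NO}(ii)]
By Proposition~\ref{prop:cont}, the set $\{(\lambda,\varepsilon,\theta,\mathcal G(\bp)):\bp\in\mathscr K\}$ is compact. By Theorem~\ref{thm:gain}(iii) and $\nu\ge d$, Theorem~\ref{thm:stable} applies at each of its points with $\omega=d/4$. Finitely many of the resulting neighborhoods cover the set, and their union contains all data within some distance $\epsilon^*>0$ of it. Take the smallest $\rho_0$ and the largest $C$ among these neighborhoods.
\end{proof}

\section{Conclusion}

The gain of \cite{BKS} moves every eigenvalue of the pre-compensated plant to the left by $a$. Because the closed loop is parabolic, this spectral fact already gives local nonlinear stability at every rate below $\nu$, and the stability persists under small changes of the data. The Fredholm transformation gives more, namely a similarity with the shifted plant, but neither stabilization theorem requires it.

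\appendix

\section{Proof of Lemma~\ref{lem:basic}(iii): the closed-loop generator}\label{app}

For $v\in H^4$ and real $\phi\in D$, integration by parts gives
\begin{equation}\label{eq:green}
\begin{aligned}
\ip{-v''''-(\lambda v')'}{\phi}-\ip v{M\phi}
={}&v''(1)\phi'(1)+v(1)\big(\phi'''(1)+\lambda(1)\phi'(1)\big)\\
&-\big(v''(0)-\ip vk\big)\beta(\phi)-\big(v(0)-\varepsilon\ip vg\big)\alpha(\phi).
\end{aligned}
\end{equation}
So every $v\in H^4$ that satisfies the four boundary conditions lies in the domain of $M^*$, and $M^*v$ has the stated form.

Conversely, let $v$ be in the domain of $M^*$, and put $f=M^*v$. Testing with $\phi\in C_c^\infty(0,1)$ gives $v''''=-(\lambda v)''+(\lambda'v)'-f$ in the sense of distributions. The right side lies in $H^{-2}$, so $v\in H^2$. It then equals $-(\lambda v')'-f\in L^2$, so $v\in H^4$ and $f=-v''''-(\lambda v')'$. The left side of \eqref{eq:green} therefore vanishes for all real $\phi\in D$. The four traces of $\phi$ on the right can be prescribed independently, so $v$ satisfies the four boundary conditions. \qed

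\begin{thebibliography}{99}

\bibitem{BT} M.~Badra and T.~Takahashi, On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems. \emph{ESAIM Control Optim. Calc. Var.} 20 (2014), 924--956.

\bibitem{Ball} J.~M. Ball, Strongly continuous semigroups, weak solutions, and the variation of constants formula. \emph{Proc. Amer. Math. Soc.} 63 (1977), 370--373.

\bibitem{BKS} L.~Bhan, M.~Krstic and Y.~Shi, Rapid Fredholm stabilization of the Kuramoto--Sivashinsky equation with unrestricted, spatially-varying anti-diffusion. arXiv:2610.08764 (2026).

\bibitem{CL} J.-M. Coron and Q.~L\"u, Fredholm transform and local rapid stabilization for a Kuramoto--Sivashinsky equation. \emph{J. Differential Equations} 259 (2015), 3683--3729.

\bibitem{Dug} J.~Dugundji, An extension of Tietze's theorem. \emph{Pacific J. Math.} 1 (1951), 353--367.

\bibitem{FK} H.~Fujita and T.~Kato, On the Navier--Stokes initial value problem. I. \emph{Arch. Rational Mech. Anal.} 16 (1964), 269--315.

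\bibitem{GHMXZ} L.~Gagnon, A.~Hayat, S.~Marx, S.~Xiang and C.~Zhang, Quantitative Fredholm backstepping and rapid stabilization. arXiv:2605.17941 (2026).

\bibitem{HL} A.~Hayat and E.~Loko, Rapid stabilization of general linear systems with $F$-equivalence. arXiv:2603.04031 (2026).

\bibitem{Heymann} M.~Heymann, Comments on ``On pole assignment in multi-input controllable linear systems''. \emph{IEEE Trans. Automat. Control} 13 (1968), 748--749.

\bibitem{Ho} L.~F. Ho, Spectral assignability of systems with scalar control and application to a degenerate hyperbolic system. \emph{SIAM J. Control Optim.} 24 (1986), 1212--1231.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.

\bibitem{LLS} S.~Lanthaler, Z.~Li and A.~M. Stuart, Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, version of June 2024.

\bibitem{LT} I.~Lasiecka and R.~Triggiani, Stabilization and structural assignment of Dirichlet boundary feedback parabolic equations. \emph{SIAM J. Control Optim.} 21 (1983), 766--803.

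\bibitem{Lunardi} A.~Lunardi, \emph{Analytic Semigroups and Optimal Regularity in Parabolic Problems}. Birkh\"auser, 1995.

\bibitem{MX} V.~Mehrmann and H.~Xu, An analysis of the pole placement problem. I. The single-input case. \emph{Electron. Trans. Numer. Anal.} 4 (1996), 89--105.

\bibitem{MK} I.~Munteanu and M.~Krstic, Gramian-induced Fredholm transformations for boundary feedback: linearized Kuramoto--Sivashinsky equation. arXiv:2612.07819 (2026).

\bibitem{Sun} S.-H. Sun, On spectrum distribution of completely controllable linear systems. \emph{SIAM J. Control Optim.} 19 (1981), 730--743.

\bibitem{Tri} R.~Triggiani, Boundary feedback stabilizability of parabolic equations. \emph{Appl. Math. Optim.} 6 (1980), 201--220.

\bibitem{XS} C.-Z. Xu and G.~Sallet, On spectrum and Riesz basis assignment of infinite-dimensional linear systems by bounded linear feedbacks. \emph{SIAM J. Control Optim.} 34 (1996), 521--541.

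\end{thebibliography}
\end{document}
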